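# A direct convergence proof for Haugazeau-like averaged alternating reflections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauschke, Combettes, and Luke proved that Haugazeau-like averaged alternating reflections yield a sequence converging strongly to the projection of the starting point onto the intersection of two intersecting closed convex sets in a real Hilbert space. We give a short proof in which one elementary inequality replaces the fixed point theory and the calculus of normal cones and projectors used previously. The relaxation parameters, which lie in $]0,1]$, need not be bounded away from zero: it suffices that the sum of their squares diverge.

*Keywords:* Best approximation problem; Douglas–Rachford operator; Haugazeau's method; Projection; Strong convergence

## 1. Introduction

Our standing assumptions are that

$$X \text{ is a real Hilbert space, whose inner product and norm are written } \langle\cdot\mid\cdot\rangle \text{ and } \|\cdot\|, \tag{1}$$

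and that

$$A\subset X \text{ and } B\subset X \text{ are closed and convex, and } C=A\cap B \text{ is nonempty.} \tag{2}$$

Write $P_S$ for the projector onto a nonempty closed convex set $S$, and $R_S=2P_S-I$ for the associated reflector. The task is to approximate $P_Cx$, for a given $x\in X$, by means of $P_A$ and $P_B$. To this end, Bauschke, Combettes, and Luke [7] combined a construction of Haugazeau [10] with the operator

$$T=\tfrac12R_AR_B+\tfrac12I. \tag{3}$$

They called the resulting method, recalled in (12) below, *Haugazeau-like averaged alternating reflections* (HAAR). Its limit is described in terms of the convex cone

$$K=N_{B-A}(0)=\big\{k\in X \mid (\forall a\in A)(\forall b\in B)\ \ \langle b-a\mid k\rangle\leqslant0\big\}. \tag{4}$$

Their main result [7, Theorem 3.3] states that, if the relaxation parameters $\mu_n\in\,]0,1]$ satisfy $\inf_n\mu_n>0$, then the HAAR sequence $(y_n)_{n\in\mathbb N}$ started at $x$ satisfies $y_n\to P_{C+K}x$ and $P_By_n\to P_Cx$ strongly.

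The proof in [7] has four ingredients:

- (a) the nonexpansiveness of $R_AR_B$;
- (b) the identity $\operatorname{Fix}T=C+K$, taken from [6, Corollary 3.9];
- (c) the weak-to-strong convergence principle for nonexpansive operators [4, Corollary 6.6(ii)], which relies on the demiclosedness principle;
- (d) a formula for $P_{C+K}$, derived from rules for normal cones to sums and for projectors onto translates and orthogonal sums.

Bauschke, Boţ, Hare, and Moursi [2] extended the result to paramonotone operators with a common zero, again by describing $\operatorname{Fix}T$ and its projector. A concise abstract form of Haugazeau's argument appears in [1, Proposition 2.1]. To apply it, one must know that the target set is closed and convex, lies in certain halfspaces, and contains every weak cluster point of the iterates.

This note proves the theorem without (a)–(d). We use no fixed points or continuity properties of $T$, and work instead with the splitting $y=P_By+(y-P_By)$. Section 2 establishes an inequality for the second summand, which serves two purposes: it places $C+K$ in the halfspaces used by HAAR, and it produces a weak cluster point already written as $c+k$ with $c\in C$ and $k\in K$. In Section 3 we show that this one point is the strong limit of the whole sequence and that $c=P_Cx$. As only one cluster point is needed, the hypothesis $\inf_n\mu_n>0$ can be weakened to $\sum_n\mu_n^2=+\infty$ at no cost (Theorem 3.2).

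## 2. Geometry of one reflection step

For $u$ and $v$ in $X$, set

$$\begin{aligned}H(u,v)&=\big\{w\in X\mid\langle w-v\mid u-v\rangle\leqslant0\big\}\\&=\big\{w\in X\mid\|u-v\|^2+\|v-w\|^2\leqslant\|u-w\|^2\big\}.\end{aligned}\tag{5}$$

The two descriptions agree, as one sees by expanding $\|(u-v)+(v-w)\|^2$. We take only the following textbook facts for granted; see, e.g., [5].

**Fact 2.1.** *Let $S\subset X$ be nonempty, closed, and convex.*

(i) *The projector $P_S$ is nonexpansive and, for $u\in X$ and $p\in S$,*

$$p=P_Su\quad\Leftrightarrow\quad S\subset H(u,p). \tag{6}$$

(ii) *Every bounded sequence in $S$ has a weakly convergent subsequence, and the weak limit of any such subsequence belongs to $S$.*

Here is the inequality on which the proof rests.

**Proposition 2.2.** *Let $y\in X$ and set $d=y-Ty$. Then $P_By-d\in A$ and*

$$(\forall a\in A)(\forall b\in B)\quad\langle b-a\mid y-P_By\rangle\leqslant\langle Ty-a\mid d\rangle. \tag{7}$$

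**Proof.** Put $p=P_By$, $r=y-p$, and $q=P_A(p-r)$. Since $R_By=p-r$, (3) gives $Ty=q+r$. Thus $d=p-q$, and $p-d=q\in A$. For $a\in A$ and $b\in B$, (6) yields

$$\langle b-p\mid r\rangle\leqslant0\quad\text{and}\quad\langle a-q\mid d-r\rangle\leqslant0. \tag{8}$$

The sum of these two inequalities is $\langle b-a\mid r\rangle+\langle a-q-r\mid d\rangle\leqslant0$, which is (7). $\square$

**Corollary 2.3.** *Let $y\in X$ and $\lambda\in[0,1]$, and set $z=(1-\lambda)y+\lambda Ty$. Then $C+K\subset H(y,z)$.*

**Proof.** Let $c\in C$, $k\in K$, and $d=y-Ty$. Taking $a=b=c$ in (7) gives $\langle c-Ty\mid d\rangle\leqslant0$. Proposition 2.2 also shows that $d\in B-A$, so $\langle k\mid d\rangle\leqslant0$ by (4). Since $z=y-\lambda d=Ty+(1-\lambda)d$, we obtain

$$\langle c+k-z\mid y-z\rangle=\lambda\big(\langle c-Ty\mid d\rangle+\langle k\mid d\rangle-(1-\lambda)\|d\|^2\big)\leqslant0.\qquad\square \tag{9}$$

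## 3. Main result

**Definition 3.1** (*Haugazeau* [10]). For $x$, $y$, $z$ in $X$ such that

$$D=H(x,y)\cap H(y,z)\neq\varnothing, \tag{10}$$

set

$$Q(x,y,z)=P_Dx. \tag{11}$$

This is the operator $Q$ of [7, Definition 3.1], where it is given in closed form. We do not need the closed form, but we verify it in Remark 3.3(iii).

**Theorem 3.2** (*HAAR*). *Assume* (1) *and* (2). *Let $x\in X$, and let $(\mu_n)_{n\in\mathbb N}$ be a sequence in $]0,1]$ with $\sum_{n}\mu_n^2=+\infty$, which holds in particular if $\inf_n\mu_n>0$. Then the recursion*

$$y_0=x\quad\text{and}\quad(\forall n\in\mathbb N)\quad y_{n+1}=Q\big(x,y_n,(1-\mu_n)y_n+\mu_nTy_n\big) \tag{12}$$

*is well defined, the convex set $C+K$ is closed, and*

$$y_n\to P_{C+K}x\quad\text{and}\quad P_By_n\to P_Cx\quad\text{strongly.} \tag{13}$$

**Proof.** Write $d_n=y_n-Ty_n$, $z_n=y_n-\mu_nd_n$, and $p_n=P_By_n$.

*Step 1: Haugazeau's estimates.* We have $C+K\subset X=H(x,y_0)$. If $y_n$ is defined and $C+K\subset H(x,y_n)$, then Corollary 2.3 places the nonempty set $C+K$ in $H(x,y_n)\cap H(y_n,z_n)$. Hence $y_{n+1}$ is defined and, by (6), $C+K\subset H(x,y_{n+1})$. By induction and (5),

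$$(\forall n\in\mathbb N)(\forall w\in C+K)\quad\|x-y_n\|^2+\|y_n-w\|^2\leqslant\|x-w\|^2. \tag{14}$$

Because $y_{n+1}$ lies in $H(y_n,z_n)$ and in $H(x,y_n)$, (5) also gives

$$\mu_n^2\|d_n\|^2=\|y_n-z_n\|^2\leqslant\|y_n-y_{n+1}\|^2\leqslant\|x-y_{n+1}\|^2-\|x-y_n\|^2. \tag{15}$$

So $\|x-y_n\|$ increases to a limit $\ell$, which is finite by (14), and $\sum_n\mu_n^2\|d_n\|^2\leqslant\ell^2$. It follows that $\liminf_n\|d_n\|=0$.

*Step 2: One cluster point.* The sequence $(y_n)_{n\in\mathbb N}$ is bounded, and hence so is $(p_n)_{n\in\mathbb N}$. Choose a subsequence along which

$$d_n\to0,\qquad p_n\rightharpoonup c,\qquad y_n-p_n\rightharpoonup k \tag{16}$$

for some $c$ and $k$ in $X$. Since $p_n\in B$ and $p_n-d_n\in A$, Fact 2.1(ii) gives $c\in C$. For $a\in A$ and $b\in B$, (7) reads

$$\langle b-a\mid y_n-p_n\rangle\leqslant\langle y_n-d_n-a\mid d_n\rangle. \tag{17}$$

Along the subsequence, the left side tends to $\langle b-a\mid k\rangle$ and the right side tends to $0$. Hence $k\in K$. Thus $\bar y=c+k$ belongs to $C+K$ and is a weak cluster point of $(y_n)_{n\in\mathbb N}$. All $y_n$ lie in the closed ball with center $x$ and radius $\ell$, so $\|x-\bar y\|\leqslant\ell$.

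*Step 3: The limits.* Taking $w=\bar y$ in (14), we get, for the whole sequence,

$$\|y_n-\bar y\|^2\leqslant\ell^2-\|x-y_n\|^2\to0. \tag{18}$$

Letting $n\to\infty$ in (14) now gives $C+K\subset H(x,\bar y)$. By (5), $\bar y$ is the unique point of $C+K$ nearest to $x$. As $x$ is arbitrary, every point of $X$ has a nearest point in $C+K$. This set is therefore closed, and $\bar y=P_{C+K}x$.

For $c'\in C$, we have $c'+k\in C+K\subset H(x,c+k)$ and $c'-c\in B-A$. Hence

$$\langle c'-c\mid x-c\rangle\leqslant\langle c'-c\mid k\rangle\leqslant0, \tag{19}$$

that is, $c=P_Cx$. Finally, $\langle b-c\mid\bar y-c\rangle=\langle b-c\mid k\rangle\leqslant0$ for every $b\in B$, so $P_B\bar y=c$. By continuity of $P_B$, we conclude that $P_By_n\to P_Cx$. $\square$

**Remark 3.3.** We close with the sources of the argument, its scope, and the closed form of $Q$.

(i) Step 1 is the standard opening of Haugazeau's argument; see [10], [8, Section 3], [4, Section 3], and [1, Proposition 2.1]. Adding one inequality for each operator, as in (8), and following a primal and a dual sequence together, as in (16), are familiar from Eckstein and Svaiter [9] and from Svaiter's analysis of the Douglas–Rachford method [11]. An estimate similar to (18) is used in [3] to avoid demiclosedness, but for a different algorithm, which retains all previous halfspaces. The conclusion $P_B\bar y=P_Cx$ is [7, Corollary 2.9], and the second inequality in (19) is a one-sided form of the orthogonality in [7, Proposition 2.7].

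(ii) The simplification comes from letting $a$ and $b$ vary independently in (7). The diagonal $a=b$ supplies the halfspaces of Corollary 2.3. The full inequality is an approximate version of the definition (4) of $K$, and its left side is linear in $y-P_By$, so it passes to weak limits directly. This is why $\operatorname{Fix}T$ and demiclosedness can be bypassed. The argument uses that $P_A$ and $P_B$ are projectors, and we make no claim about the more general setting of [2].

(iii) In the setting of Definition 3.1, put $u=x-y$, $v=y-z$, $\pi=\langle u\mid v\rangle$, $\mu=\|u\|^2$, $\nu=\|v\|^2$, and $\rho=\mu\nu-\pi^2\geqslant0$. Haugazeau's formula [10, Théorème 3-1] (see also [5, Corollary 28.21]) is

$$Q(x,y,z)=\begin{cases}z,&\text{if }\rho=0\text{ and }\pi\geqslant0;\\ x-(1+\pi/\nu)v,&\text{if }\rho>0\text{ and }\pi\nu\geqslant\rho;\\ y+(\nu/\rho)(\pi u-\mu v),&\text{if }\rho>0\text{ and }\pi\nu<\rho.\end{cases}\tag{20}$$

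For completeness, here is a check. The case $\rho=0$, $\pi<0$ cannot occur, since $u$ would be a negative multiple of $v\neq0$ and $D$ would be empty. For $\alpha,\beta\geqslant0$ and $q=x-\alpha u-\beta v$, set

$$s=\langle q-y\mid u\rangle=(1-\alpha)\mu-\beta\pi,\qquad t=\langle q-z\mid v\rangle=(1-\alpha)\pi+(1-\beta)\nu. \tag{21}$$

Suppose that $s\leqslant0$, $t\leqslant0$, and $\alpha s=\beta t=0$. Then $q\in D$ and, for every $w\in D$,

$$\langle w-q\mid x-q\rangle=\alpha\langle w-y\mid u\rangle+\beta\langle w-z\mid v\rangle\leqslant0, \tag{22}$$

so $q=P_Dx$. The following choices meet these conditions and give (20).

- If $v=0$, take $(\alpha,\beta)=(1,0)$. Then $s=t=0$ and $q=z$.
- If $v\neq0$ and $\pi\nu\geqslant\rho$, take $(\alpha,\beta)=(0,1+\pi/\nu)$. Then $s=(\rho-\pi\nu)/\nu\leqslant0$ and $t=0$. When $\rho=0$, we have $u=(\pi/\nu)v$ and hence $q=z$.
- If $\rho>0$ and $\pi\nu<\rho$, take $(\alpha,\beta)=(1-\pi\nu/\rho,\ \mu\nu/\rho)$. Then $s=t=0$.
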